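# A Routing Threshold for Uniqueness and Decentralized Convergence in OSNR Games with Link Capacity Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the optical signal-to-noise ratio (OSNR) Nash game on a network of arbitrary topology, with a power capacity barrier on every link. The crosstalk matrix is fixed, and link loads are sums of launched powers. We show that a number χ, computed from the routing matrix alone, measures how much crosstalk the network tolerates. If the normalized crosstalk into each channel is below 1/χ, the Nash equilibrium (NE) is unique for all prices, preferences and capacities. This constant is optimal over all signed crosstalk matrices. Over all nonnegative ones, it is optimal to within the largest number of channels on a link. Under the same condition, a decentralized best-response algorithm with a slowly vanishing step limit converges from every strictly feasible point and never violates a capacity, although the game need not be monotone. The step limit cannot be dropped. On a ring of $m$ three-hop channels the threshold is at least $1/(3m)$. Yet for large $m$ and suitable, widely spread parameters, crosstalk $0.94^m$ destabilizes the relaxed parallel update algorithm for every relaxation parameter. Exponentially small crosstalk likewise destabilizes any fixed linear finite-memory best-response rule common to all channels.**

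***Index Terms*—OSNR, capacity constraint, Nash game, circuit imbalance, iterative control algorithms.**

## I. INTRODUCTION

Channels in a wavelength-division multiplexed network interact in two ways. Each one degrades the OSNR of the others, and all channels on a fiber draw on one power budget. The first coupling is weak and asymmetric. The second is symmetric, but becomes arbitrarily strong near capacity.

Building on the game of [2], Pan and Pavel [1] combined both effects for a single link by adding a common barrier to every channel's cost. They proved uniqueness of the NE under joint conditions on crosstalk, prices and preferences. They also proposed a relaxed parallel update algorithm (r-PUA) and gave a sufficient condition for its local convergence. General multi-link networks were left open. Further work analyzed a gradient algorithm on one link [3] and treated multi-link topologies through a decomposition into stages [4]; see also [5].

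General equilibrium theory offers two tools for this problem. The first is monotonicity [6], which underlies distributed methods for shared constraints such as [7]. It compares the interaction with the curvatures of the costs, and any nonzero crosstalk destroys it when those curvatures differ enough. The second is contraction of best responses [8], [9]. This can give conditions on the interaction matrix alone, but it fails when three channels share a stiff barrier. Moreover, best-response dynamics can cycle even in strongly monotone games [10].

We ask how much crosstalk a given network tolerates when nothing is assumed about prices, preferences or capacities. There are three results.

1. A finite determinant test decides uniqueness for all parameters, apart from borderline cases. It gives the threshold $1/\chi$, which is at least inverse polynomial on lines and rings and can be exponentially small on meshes.
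2. Below this threshold, r-PUA with a vanishing step limit converges globally and respects every capacity at every iteration. Each channel uses only its own OSNR, the spare capacity on its route, and a common iteration count.
3. Without the limit, the crosstalk that r-PUA tolerates uniformly over the parameters is exponentially small, already on a ring. No fixed linear finite-memory filter common to the channels repairs this.

The number $\chi$ is a variant of the condition measures of Stewart and Todd [11], [12] and of the circuit imbalance [13]. Its role in sensitivity analysis is familiar from separable convex optimization [14], and the convex-hull part of Lemma 1 is known [15]. Determinant criteria involving a routing matrix appear in heterogeneous congestion control [16]. Freezing the asymmetric part of an equilibrium problem [17] and descending a gap function [18] are also classical ideas. The step taken here is to observe that one matrix bounds both the sensitivity of the frozen problem and the increase of the gap caused by crosstalk. This is why uniqueness and convergence have the same threshold. The instability on the ring is a form of string instability, known from vehicle platoons [19].

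Section II describes the network model, and Section III formulates the game and treats uniqueness. Section IV evaluates the threshold and gives the sensitivity lemmas. Section V studies the algorithms, and Section VI the ring. All proofs are in the Appendix.

## II. BACKGROUND: NETWORK OSNR MODEL

Let $\mathcal M=\{1,\dots,m\}$ be the channels and $\mathcal L=\{1,\dots,L\}$ the links. Channel $i$ has launched power $p_i$ and a nonempty route $\mathcal R_i\subseteq\mathcal L$. The routing matrix $A$ has $A_{\ell i}=1$ if $\ell\in\mathcal R_i$, and $A_{\ell i}=0$ otherwise. Let $\Delta$ be the largest number of channels on a link. Link $\ell$ has capacity $P_\ell>0$, and the strictly feasible power vectors form the set

$$\Omega=\{p\ge0:\ (Ap)_\ell<P_\ell\ \text{ for all }\ell\}.$$

As in [1], [2], the OSNR of channel $i$ is

$$\gamma_i=\frac{p_i}{n_{0,i}+\sum_j\Gamma_{ij}p_j},$$

where $n_{0,i}>0$ and $\Gamma\ge0$. Throughout, $\Gamma$ is constant and loads are additive. We do not model the dependence of gains on upstream powers.

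Given the channel parameters $\lambda_i>0$ of [1], define the *crosstalk matrix* $C$ and the *interference* $x(p)$ by

$$C_{ij}=\frac{\Gamma_{ij}}{\lambda_i}\ \ (j\ne i),\qquad C_{ii}=0,\qquad n_i=\frac{n_{0,i}}{\lambda_i},\qquad x(p)=n+Cp .$$

A transmitting channel can measure its interference, since $\lambda_ix_i=p_i/\gamma_i-\Gamma_{ii}p_i$.

We write $\|\cdot\|_r$ for the $\ell_r$ norm and its induced matrix norm, $\|\cdot\|$ for $\|\cdot\|_2$, and $r'$ for the exponent conjugate to $r$. The unit vectors are $e_i$.

## III. NETWORK OSNR NASH GAME

### A. Game Formulation with Capacity Constraints

Placing the barrier of [1] on every link gives the cost

$$J_i(p)=\alpha_ip_i+\sum_{\ell\in\mathcal R_i}\frac1{P_\ell-(Ap)_\ell}-\beta_i\ln\Big(1+\frac{p_i}{x_i(p)}\Big),\tag{1}$$

with price $\alpha_i>0$ and preference $\beta_i>0$. Up to terms independent of $p_i$, this is

$$f_i\big(p_i+x_i(p)\big)+\sum_{\ell\in\mathcal R_i}\phi_\ell\big((Ap)_\ell\big),\tag{2}$$

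where $f_i(z)=\alpha_iz-\beta_i\ln z$ and $\phi_\ell(y)=1/(P_\ell-y)$. Our positive results hold for all costs (2) that satisfy the following assumption, which also allows signed crosstalk.

**(A.1)** Each $f_i$ is $C^2$ on $(0,\infty)$ with $f_i''>0$. Each $\phi_\ell$ is $C^2$, convex and nondecreasing on $[0,P_\ell)$, and tends to infinity at $P_\ell$. The matrix $C$ has zero diagonal, and $x(p)>0$ on the closure $\bar\Omega$.

The marginal cost of channel $i$ is

$$G_i(p)=f_i'\big(p_i+x_i(p)\big)+\sum_{\ell\in\mathcal R_i}\phi_\ell'\big((Ap)_\ell\big).$$

For $p\in\Omega$, channel $i$ has a unique best response $b_i(p)$, which does not depend on $p_i$. A point $p\in\Omega$ is a NE if and only if $G_i(p)\ge0$ and $p_iG_i(p)=0$ for all $i$. It is *inner* if $p>0$.

### B. Existence and Uniqueness of NE Solution

A *regime* is a triple $(S,B,E)$ with $B\subseteq S\subseteq\mathcal M$, $E\subseteq\mathcal L$, $|B|=|E|$ and $A_{EB}$ nonsingular. Empty sets are allowed. Its *response matrix* $\Pi$ maps $v\in\mathbb R^m$ to the unique $\xi$ with

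$$\xi_i=0\ \ (i\notin S),\qquad \xi_i=v_i\ \ (i\in S\setminus B),\qquad (A\xi)_\ell=0\ \ (\ell\in E).\tag{3}$$

In words, channels outside $S$ are off, channels in $S\setminus B$ move freely, and channels in $B$ compensate so that the links in $E$ keep their loads.

Let $\mathcal P$ be the finite set of response matrices. It contains $0$ and $I$. Define

$$\chi_r=\max_{\Pi\in\mathcal P}\|\Pi\|_r,\qquad \chi=\chi_\infty,\qquad \rho_r=\max_{\Pi\in\mathcal P}\|\Pi C\|_r\le\chi_r\|C\|_r .$$

The numbers $\chi_r$ depend only on the routes.

**Theorem 1:**

(i) Under (A.1) the game has a NE. It is unique if $\det(I+\Pi C)>0$ for every $\Pi\in\mathcal P$. In particular, it is unique if $\rho_r<1$ for some $r\in[1,\infty]$.

(ii) Let $C$ have zero diagonal, and let $\det(I+\Pi C)<0$ for some $\Pi\in\mathcal P$. Then there are positive $\alpha_i,\beta_i,n_i,P_\ell$ for which game (1) satisfies (A.1) and has two equilibria. If this $\Pi$ has $S=\mathcal M$ and $\det(I+C)>0$, both equilibria can be taken inner.

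**Corollary 1:** Let $\Delta\ge2$.

(i) If $\|C\|_\infty<1/\chi$, every game satisfying (A.1) has a unique NE.

(ii) For every $\varepsilon>1/\chi$, some game (1) with a signed matrix $C$ and $\|C\|_\infty\le\varepsilon$ has two inner equilibria.

(iii) If $\varepsilon>\Delta/\chi$, the matrix in (ii) can be taken nonnegative.

*Remark 1:* For game (1), the condition in Corollary 1(i) reads

$$\lambda_i>\chi\sum_{j\ne i}\Gamma_{ij},\qquad i\in\mathcal M .$$

Each channel can check it separately, and $\alpha$, $\beta$ and $P$ do not appear. The matrices in (ii) and (iii) may couple channels that have no common link. When the crosstalk pattern is prescribed, Theorem 1 gives the finer test.

## IV. DISCUSSION

### A. Dependence on the Topology

**Proposition 1:**

(i) On a single link with $m\ge2$, $\chi=m-1$ and $\chi_1=2$.

(ii) On a line, where routes are intervals, $\chi\le m$ and $\chi_1\le L+1$.

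(iii) On a ring, where routes are arcs, $\chi\le\Delta m$.

(iv) For even $m\ge6$ there is a network with $\Delta=3$ and routes of at most five links for which $\chi\ge1.4^{m-6}$. On this network, a single crosstalk coefficient $\varepsilon>1.4^{6-m}$, between two channels that share a link, gives two inner equilibria of (1) for suitable parameters.

Thus bounding route lengths and link occupancies does not give a tolerance independent of the network size.

### B. Properties of the NE Solution

If the interference is frozen at $x>0$, the game has the strictly convex potential

$$W(p;x)=\sum_if_i(p_i+x_i)+\sum_\ell\phi_\ell\big((Ap)_\ell\big).$$

For $p\in\bar\Omega$, let $T(p)$ be the minimizer of $W(\cdot\,;x(p))$ on $\Omega$. Since $G(p)=\nabla_pW(p;x)$ at $x=x(p)$, the equilibria are the fixed points of $T$.

In what follows, $H$, $N$ and $K$ are diagonal matrices with $H\succ0$ and $N,K\succeq0$, and

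$$Q=H+N+A^TKA .$$

They represent the curvatures of the private costs, the constraints $p\ge0$, and the barriers, respectively.

**Lemma 1:** Let $S\subseteq\mathcal M$. There are convex weights $\omega_\Pi$, supported on matrices $\Pi\in\mathcal P$ that vanish outside $S\times S$, such that

$$Q_{SS}^{-1}H_{SS}=\sum_\Pi\omega_\Pi\Pi_{SS},\qquad \frac{\det(Q+HC)_{SS}}{\det Q_{SS}}=\sum_\Pi\omega_\Pi\det(I+\Pi C).\tag{4}$$

For $S=\mathcal M$, any prescribed $\Pi\in\mathcal P$ receives weight arbitrarily close to one for suitable $H,N,K\succ0$. If its regime has no channel off, the same holds with $H,K\succ0$ and $N=0$.

Call $g$ a *residual* of $(p,x)$ if $g=\nabla_pW(p;x)-\nu$ for some $\nu\ge0$ with $\nu_ip_i=0$ for all $i$. The point $p$ minimizes $W(\cdot\,;x)$ exactly when $0$ is a residual. Write $f'(z)$ for the vector with entries $f_i'(z_i)$.

**Lemma 2:** Assume (A.1).

(i) For $p,p'\in\bar\Omega$, there is $\Pi\in\operatorname{conv}\mathcal P$ with $T(p)-T(p')=-\Pi C(p-p')$.

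(ii) Let $p,\hat p\in\Omega$, let $x=x(p)$, and let $g$ be a residual of $(\hat p,x)$. There is $\Pi\in\operatorname{conv}\mathcal P$ with

$$f'(\hat p+x)-f'(T(p)+x)=\Pi^Tg .$$

By (i), iterating $T$ converges with ratio $\rho_r$ whenever $\rho_r<1$. Each such iteration, however, solves a network-wide convex program. Part (ii) lets us replace it by one local step per channel.

## V. ITERATIVE ALGORITHMS AND CONVERGENCE

Let $d_i(p)=b_i(p)-p_i$. Channel $i$ can compute $d_i$ and $G_i$ from its interference and the spare capacities on its route. The algorithm of [1] is the following.

**Algorithm 1 (r-PUA):** Given $p(0)\in\Omega$, set $p_i(k+1)=p_i(k)+\mu\,d_i(p(k))$.

We modify it by limiting the step.

**Algorithm 2 (step-limited r-PUA):** Fix $r\in(1,\infty]$ and numbers $\tau_k>0$. Given $p(0)\in\Omega$, set

$$p_i(k+1)=p_i(k)+\operatorname{sgn}(d_i)\,\min\big\{\mu|d_i|,\ \tau_k|G_i|^{1/(r-1)}\big\},\tag{5}$$

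where $d_i$ and $G_i$ are evaluated at $p(k)$. For $r=\infty$, the second entry of the minimum is $\tau_k$.

The main case is $r=\infty$. There each channel takes its r-PUA step, but changes its power by at most $\tau_k$.

**Theorem 2:** Assume (A.1), and let $0<\mu\le1/\Delta$ and $p(0)\in\Omega$.

(i) The iterates of either algorithm stay in a compact subset of $\Omega$.

(ii) If $\rho_r<1$, $\tau_k\to0$ and $\sum_k\tau_k=\infty$, then Algorithm 2 converges to the unique NE $p^*$.

(iii) If in (ii) also $r=\infty$ and $\tau_{k+1}/\tau_k\to1$, then $\|p(k)-p^*\|=O(\tau_k)$.

(iv) If $r=2$ and $\rho_2<1$, then every sufficiently small constant $\tau_k=\tau$ gives geometric convergence.

The constants in (iii) and (iv) may depend on the game, on $\mu$ and on $p(0)$, and the one in (iii) also on the sequence $\tau_k$.

*Remark 2:* Suppose $\|C\|_\infty<1/\chi$. The single choice $r=\infty$, $\mu=1/\Delta$, $\tau_k=1/(k+1)$ then gives error $O(1/k)$ for all prices, preferences and capacities. By Corollary 1(ii), no larger bound on $\|C\|_\infty$ guarantees even uniqueness in the class (A.1).

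*Remark 3:* The number $\rho_r$ is continuous in $r$, so $\rho_1<1$ suffices when $r$ is close to one. On a line it is therefore enough that the column sums of $|C|$ be below $1/(L+1)$. On one link, this follows from $\lambda_i>2(m-1)\Gamma_{ij}$ for all $j\ne i$. That is condition (9) of [1] with an extra factor of two, and it gives global convergence without conditions (10) and (11) of [1].

*Remark 4:* The Jacobian of $G$ is $Q+HC$, with $H=\operatorname{diag}(f_i'')$, $K=\operatorname{diag}(\phi_\ell'')$ and $N=0$. If $C_{ij}\neq0$ and $H_{ii}$ is large enough relative to the other curvatures, its symmetric part is indefinite. Theorem 2 thus covers games that are not monotone.

The proof uses the Lyapunov function

$$V(p)=W(p;x(p))-W(T(p);x(p)).\tag{6}$$

To first order, and away from the boundary $p_i=0$, a step $\delta$ lowers $V$ by $\sum_i|G_i||\delta_i|$. The resulting change of interference raises it by at most $\rho_r\|G\|_{r'}\|\delta\|_r$. The step limit brings Hölder's inequality close to equality, so the first term wins. Under r-PUA, channels on stiff links move much more slowly than the others, and the comparison fails. A much smaller crosstalk still gives local convergence.

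**Theorem 3:** Assume (A.1), $0<\mu\le1/\Delta$ and $\rho_\infty<6^{-m}$. If the NE is inner, then r-PUA converges to it geometrically from all sufficiently close initial points.

The next section shows that an exponential loss is unavoidable.

## VI. LINEAR UPDATE RULES ON A RING

Consider the *three-hop ring* with $m$ links and $m$ channels, in which channel $i$ uses links $i,i+1,i+2$ modulo $m$. Here $\Delta=3$ and $\chi\le3m$. Let $C_{1m}=\varepsilon$ be the only nonzero crosstalk coefficient. Channels $1$ and $m$ share two links.

A *linear rule* is an update

$$p_i(k+1)=\sum_{t=0}^{t_0}\big[a_t\,p_i(k-t)+a_t'\,b_i(p(k-t))\big],\tag{7}$$

whose real coefficients are common to all channels and satisfy $\sum_t(a_t+a'_t)=1$ and $\sum_ta'_t\ne0$. These conditions make its rest points exactly the equilibria. The class includes r-PUA and its variants with momentum, extrapolation or finite averaging.

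**Theorem 4:** Consider game (1) on the three-hop ring, with any noise $n>0$.

(i) For all large $m$ there are positive $\alpha,\beta,P$ such that, with $\varepsilon=0.94^m$, the NE is unique, inner, and linearly unstable under r-PUA for every $\mu\in(0,1]$. For each $\mu<1/3$, including $\mu=1/m$, r-PUA fails to converge from Lebesgue-almost every point of $\Omega$.

(ii) For every linear rule there is $q\in(0,1)$ with the following property. For all large $m$ there are positive $\alpha,\beta,P$ such that, with $\varepsilon=q^m$, the NE is unique, inner, and linearly unstable under the rule.

Algorithm 2, with the choices of Remark 2, converges globally in all of these games, because $\varepsilon<1/(3m)$.

The mechanism is as follows. Link stiffness decreases around the ring, so each channel compensates for the two preceding ones. A constant disturbance passes along this chain without growing. A slow oscillation is amplified by a fixed factor at each channel, and a very small crosstalk closes the loop. The construction uses parameters spread over many orders of magnitude, and makes no claim about nearly identical channels.

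## VII. CONCLUSIONS

For the OSNR game with fixed crosstalk and additive loads, the routing matrix determines a crosstalk tolerance that is valid for all prices, preferences and capacities. Step-limited best responses attain this tolerance on every topology while respecting the capacities. Linear best-response rules can lose an exponential factor on a ring.

Three questions remain. The rates in Theorem 2 depend on the parameters, and a comparably simple algorithm whose rate depends only on $A$ and $C$ would be of interest. Theorem 3 is local, and we do not know a global counterpart. Finally, power-dependent gains lie outside the model treated here.

## APPENDIX

### 1) Proof of Lemma 1

Stack $\bar A=[\,I_S;\ I_S;\ A_{\mathcal LS}\,]$, and let $w=\operatorname{diag}(H_{SS},N_{SS},K)$, so that $Q_{SS}=\bar A^Tw\bar A$. Let $\mathcal J$ range over the sets of $|S|$ rows for which $\bar A_{\mathcal J}$ is nonsingular.

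Such a set contains rows $U_1$ of the first block, rows $U_2$ of the second, and link rows $E$. Nonsingularity means that $U_1\cap U_2=\emptyset$ and that $A_{EB}$ is square and nonsingular, where $B=S\setminus(U_1\cup U_2)$. Let $\Pi_{\mathcal J}$ be the response matrix of $(S\setminus U_2,B,E)$, restricted to $S\times S$. By (3),

$$\Pi_{\mathcal J}v=\bar A_{\mathcal J}^{-1}[v;0;0]_{\mathcal J}.$$

For any $S\times S$ matrix $Z$, apply the Cauchy–Binet formula to $Q_{SS}+H_{SS}Z=\bar A^Tw\,(\bar A+[Z;0;0])$. This gives

$$\det(I+Q_{SS}^{-1}H_{SS}Z)=\sum_{\mathcal J}\omega_{\mathcal J}\det(I+\Pi_{\mathcal J}Z),\qquad \omega_{\mathcal J}=\frac{(\det\bar A_{\mathcal J})^2\prod_{j\in\mathcal J}w_{jj}}{\det Q_{SS}} .$$

Setting $Z=0$ shows that the weights sum to one. Comparing the terms linear in $Z$ gives the first identity in (4). Setting $Z=C_{SS}$ gives the second, since the rows of $\Pi C$ outside $S$ vanish.

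For the last assertions, put $w_{jj}=1$ on the chosen $\mathcal J$ and let the other entries tend to zero. If $U_2=\emptyset$, the entries of $N$ may be zero throughout. ∎

### 2) Proof of Lemma 2

Let $g,g'$ be residuals of $(y,x)$ and $(y',x')$, with multipliers $\nu,\nu'$. Put $\xi=y-y'$, and let $S$ be its support. The mean value theorem gives diagonal $H\succ0$ and $K\succeq0$ with

$$f'(y+x)-f'(y'+x')=H(\xi+x-x'),\qquad \phi'(Ay)-\phi'(Ay')=KA\xi .$$

Also $(\nu_i'-\nu_i)\xi_i=\nu_i'y_i+\nu_iy_i'\ge0$. Hence $\nu_i'-\nu_i=N_{ii}\xi_i$ on $S$, with $N_{ii}\ge0$. Therefore

$$(g-g')_S=Q_{SS}\xi_S+H_{SS}(x-x')_S .\tag{8}$$

Let $\Pi$ be $Q_{SS}^{-1}H_{SS}$ padded with zeros. It lies in $\operatorname{conv}\mathcal P$ by Lemma 1.

If $g=g'=0$, then (8) gives $\xi=-\Pi(x-x')$, which proves (i). If $x=x'$ and $g'=0$, then (8) and the symmetry of $Q$ give $H\xi=\Pi^Tg$, which proves (ii). ∎

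### 3) Proof of Theorem 1

(i) By Lemma 2(i), $T$ is a continuous map of the compact convex set $\bar\Omega$ into $\Omega$. Brouwer's theorem gives a NE.

If $p\ne p'$ are equilibria, then (8) gives $(Q+HC)_{SS}\xi_S=0$ for $\xi=p-p'$. This contradicts (4) when all the determinants are positive. If $\rho_r<1$, every $\Pi C$ has spectral radius below one, so $\det(I+\Pi C)>0$.

(ii) Apply Lemma 1 to the given $\Pi$ and to the response matrix $0$. It shows that $\det(Q+HC)$ takes both signs on the connected set $H,N,K\succ0$. Hence $(Q+HC)\xi=0$ for some such triple and some $\xi\ne0$. Let $p$ and $p'$ be the positive and negative parts of $\xi$.

The difference quotient of $y\mapsto(P_\ell-y)^{-2}$ between two distinct loads takes every positive value as $P_\ell$ ranges above them. We can therefore choose capacities with $p,p'\in\Omega$ and $\phi'(Ap)-\phi'(Ap')=KA\xi$.

Next take $n$ so large that $x>0$ on $\bar\Omega$. Put $z=p+x(p)$, $z'=p'+x(p')$ and $\beta_i=H_{ii}z_iz_i'$. For every $\alpha$,

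$$G(p)-G(p')=H(I+C)\xi+A^TKA\xi=-N\xi .$$

Choose $\alpha_i$ so that $G_i(p)=0$ if $\xi_i\ge0$, and $G_i(p')=0$ otherwise. Then $\alpha_i$ equals $H_{ii}z_i'$ or $H_{ii}z_i$, minus a sum of barrier derivatives that does not depend on $n$. It is positive for large $n$.

If $\xi_i\ge0$, then $p_i'=0$ and $G_i(p')=N_{ii}\xi_i\ge0$. The other case is symmetric. Thus $p$ and $p'$ are both equilibria.

For the last assertion, take $N=0$, use the response matrix $I$ in place of $0$, and add the all-ones vector to $p$ and $p'$. The same construction gives $G(p)=G(p')=0$. ∎

### 4) Proof of Corollary 1

Part (i) follows from $\rho_\infty\le\chi\|C\|_\infty$.

Rows of a response matrix outside $B$ have absolute sum at most one. Since $\Delta\ge2$, some regime has a row in $B$ with absolute sum at least one. Enlarging $S$ does not decrease these sums. Hence $\chi=\sum_j|\Pi_{ij}|$ for some regime with $S=\mathcal M$ and some $i\in B$. The columns of $\Pi$ indexed by $B$ are zero.

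We use matrices $C=\varepsilon ve_k^T$, where $k\in B$, $\|v\|_\infty\le1$, and $v$ vanishes on $B$. They have zero diagonal and satisfy

$$\|C\|_\infty\le\varepsilon,\qquad \det(I+C)=1,\qquad \det(I+\Pi C)=1+\varepsilon(\Pi v)_k .$$

By Theorem 1(ii), it suffices to make the last quantity negative.

For (ii), take $k=i$ and $v_j=-\operatorname{sgn}\Pi_{ij}$. Then $(\Pi v)_k=-\chi$.

For (iii), suppose first that the negative entries of row $i$ sum to at most $-\chi/\Delta$. Take $k=i$ and let $v$ be their indicator.

Otherwise let $v$ be the indicator of the positive entries, and put $\xi=\Pi v$. Then $\xi_i>\chi(\Delta-1)/\Delta$. Since $A_{EB}$ is nonsingular, some link of $E$ carries $i$. The entries of $\xi$ on this link sum to zero, so $\xi_k<-\chi/\Delta$ for some $k$. Finally $k\in B$, because $\xi=v\ge0$ outside $B$. ∎

### 5) Proof of Proposition 1

Part (i) is immediate from (3).

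Let $\bar\delta\ge1$ be the largest absolute value of a minor of $A$. By Cramer's rule and integrality, all entries of response matrices have absolute value at most $\bar\delta$. Each column has at most $L+1$ nonzero entries. Interval matrices are totally unimodular, which gives (ii).

For (iii), take a square submatrix with its rows in cyclic order. Replace each row but the first by its difference with the preceding original row. The determinant is unchanged. Below the first row, each column now has at most one $1$ and at most one $-1$, so that part is totally unimodular. Expanding along the first row gives $\bar\delta\le\Delta$.

For (iv), let link $j$ carry channels $j,j-1,j-3$ modulo $m$. Join the three links of each channel into a path with two further links used by that channel only. Take $S=\mathcal M$ and $B=E=\{4,\dots,m\}$, so that $A_{EB}$ is unit triangular. The vector $\xi=\Pi e_1$ satisfies

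$$\xi_1=1,\qquad\xi_2=\xi_3=0,\qquad\xi_j=-\xi_{j-1}-\xi_{j-3}\quad(j\ge4).$$

The numbers $u_j=(-1)^{j+1}\xi_j$ obey $u_4=u_5=u_6=1$ and $u_j=u_{j-1}+u_{j-3}$. Since $1.4^2+1>1.4^3$, induction gives $u_j\ge1.4^{j-6}$ for $j\ge4$. Thus $\chi\ge u_m\ge1.4^{m-6}$.

Channels $1$ and $m$ share link $1$. For even $m$ and $C=\varepsilon e_1e_m^T$, we have $\det(I+C)=1$ and $\det(I+\Pi C)=1-\varepsilon u_m<0$. Theorem 1(ii) applies. ∎

### 6) Proof of Theorem 2

*Step 1: feasibility.* Let $\Omega_\sigma=\{p\ge0:(Ap)_\ell\le P_\ell-\sigma\text{ for all }\ell\}$. Let $F$ bound all the numbers $|f_i'(p_i+x_i(p))|$ on $\bar\Omega$. Choose $\sigma>0$ so that $p(0)\in\Omega_\sigma$ and $\phi_\ell'>F$ on $(P_\ell-\sigma,P_\ell)$ for every $\ell$.

Let $p\in\Omega_\sigma$ and $\ell\in\mathcal R_i$. If $d_i>0$, then $G_i(p+d_ie_i)=0$. All barrier derivatives are nonnegative, so $\phi_\ell'((Ap)_\ell+d_i)\le F$. Hence $(Ap)_\ell+d_i\le P_\ell-\sigma$. This inequality also holds when $d_i\le0$.

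Either algorithm takes a step $\delta$ with $\delta_i=\mu_id_i$ and $0\le\mu_i\le1/\Delta$. The new load of link $\ell$ is thus a convex combination of $(Ap)_\ell$ and the numbers $(Ap)_\ell+d_i$, for channels $i$ on the link. Also $p+\delta\ge0$. So $\Omega_\sigma$ is invariant, which proves (i).

*Step 2: a residual.* Consider one step $\delta$ of (5) from $p\in\Omega_\sigma$, with a small limit $\tau$. Write $x=x(p)$ and $G=G(p)$. Constants below are independent of $p$ and $\tau$. Since $G$ is bounded on $\Omega_\sigma$, we have $\|\delta\|=O(\tau)$. Convexity gives $G_id_i\le0$, so

$$G^T\delta=-\mathcal D,\qquad \mathcal D:=\sum_i|G_i||\delta_i| .$$

Let $U=\{i:|\delta_i|<\mu|d_i|\}$ be the set of limited channels. Let $\hat G$ equal $G$ on $U$ and zero elsewhere. Define

$$(\hat p_i,\nu_i)=\begin{cases}(p_i,\ 0),&i\in U,\\ \big(b_i(p),\ G_i(p+d_ie_i)\big),&i\notin U.\end{cases}$$

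Outside $U$ we have $|d_i|=|\delta_i|/\mu$. Thus $\hat p-p=O(\|\delta\|)$, and $\hat p\in\Omega_{\sigma/2}$ for small $\tau$. Optimality of $b_i$ gives $\nu_i\ge0$ and $\nu_i\hat p_i=0$. Hence $g=\nabla_pW(\hat p;x)-\nu$ is a residual of $(\hat p,x)$.

Because $C_{ii}=0$, we have $\nu_i=\partial_iW(p+d_ie_i;x)$ for $i\notin U$. The gradient of $W$ is Lipschitz on $\Omega_{\sigma/2}$, uniformly in $x\in x(\bar\Omega)$. Therefore $g=\hat G+O(\|\delta\|)$. Lemma 2(ii) now gives $\Pi\in\operatorname{conv}\mathcal P$ with

$$f'(p+x)-f'(T(p)+x)=\Pi^T\hat G+O(\|\delta\|).\tag{9}$$

*Step 3: descent.* Taylor's formula gives

$$W(p+\delta;x+C\delta)=W(p;x)-\mathcal D+f'(p+x)^TC\delta+O(\|\delta\|^2).$$

Joint convexity of $W$ in $(p,x)$ and optimality of $T(p)$ give

$$W(T(p+\delta);x+C\delta)\ge W(T(p);x)+f'(T(p)+x)^TC\delta .$$

Subtracting and using (9),

$$V(p+\delta)-V(p)\le-\mathcal D+\rho_r\|\hat G\|_{r'}\|\delta\|_r+O(\|\delta\|^2).$$

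On $U$ the limit in (5) is attained, so

$$\mathcal D\ge\tau\|\hat G\|_{r'}^{r'} .\tag{10}$$

We claim that $\|\hat G\|_{r'}\|\delta\|_r\le\mathcal D$. For $r=\infty$ this follows from (10) and $\|\delta\|_\infty\le\tau$. For $r<\infty$, put $v_i=(|\delta_i|/\tau)^{r-1}$. Then $|\hat G_i|\le v_i\le|G_i|$, and $\|v\|_{r'}\|\delta\|_r=\sum_iv_i|\delta_i|\le\mathcal D$. This proves the claim. Thus

$$V(p+\delta)\le V(p)-(1-\rho_r)\mathcal D+c\|\delta\|^2 .\tag{11}$$

*Step 4: bounds on $V$.* The function $W(\cdot\,;x)$ is strongly convex on $\Omega$, with a modulus $h>0$ that is uniform over $x\in x(\bar\Omega)$. Hence

$$W(p;x)-W(\hat p;x)\le G^T(p-\hat p)\le\frac{\mathcal D}{\mu},\qquad W(\hat p;x)-W(T(p);x)\le\frac{\|g\|^2}{2h}.$$

The second inequality uses $\nu^T(T(p)-\hat p)\ge0$. Adding the two, and enlarging $c$,

$$V(p)\le c\big(\mathcal D+\|\hat G\|^2+\|\delta\|^2\big).\tag{12}$$

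Strong convexity also gives $V(p)\ge\frac h2\|p-T(p)\|^2$. By Lemma 2(i), $\|p-p^*\|_r\le\|p-T(p)\|_r/(1-\rho_r)$. Therefore

$$\|p-p^*\|=O\big(\sqrt{V(p)}\big).\tag{13}$$

*Step 5: convergence.* Write $V_k=V(p(k))$.

(ii) Fix $\eta>0$. Both $\mathcal D$ and $\|\delta\|$ are $O(\tau_k)$. If $k$ is large and $V_k\ge\eta$, then (12) bounds $\|\hat G\|$ away from zero. By (10) and (11), $V_{k+1}\le V_k-c_\eta\tau_k$ for some $c_\eta>0$. For every large $k$ we also have $V_{k+1}\le V_k+O(\tau_k^2)$.

Since $\sum_k\tau_k=\infty$, it follows that $V_k<\eta$ infinitely often, and then that $\limsup V_k\le\eta$. So $V_k\to0$, and (13) proves (ii).

(iii) Put $u_k=\sqrt{V_k}$. For $r=\infty$, (10) and (12) give $u_k\le c_1(\mathcal D/\tau_k+\tau_k)$. Then (11) yields positive constants $c_2,c_3$ with

$$u_{k+1}^2\le u_k^2-c_2\tau_ku_k+c_3\tau_k^2$$

for large $k$. If $u_k\ge2c_3\tau_k/c_2$, then $u_{k+1}\le u_k-c_2\tau_k/4$. Otherwise $u_{k+1}\le c_4\tau_k$, where $c_4^2=(2c_3/c_2)^2+c_3$. The second case occurs infinitely often, because $\sum_k\tau_k=\infty$.

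For large $k$ we have $\tau_{k+1}/\tau_k\ge\max\{1/2,\ 1-c_2/(8c_4)\}$. From then on, the second case establishes the bound $u_k\le2c_4\tau_k$ at the next index, and the first case preserves it. Now apply (13).

(iv) For $r=2$, we have $\|\delta\|^2\le\tau\mathcal D$ and $\|\hat G\|^2\le\mathcal D/\tau$. For small $\tau\le1$, (11) gives $V_{k+1}\le V_k-(1-\rho_2)\mathcal D/2$, and (12) gives $V_k\le3c\mathcal D/\tau$. So $V_k$ decreases geometrically. ∎

### 7) Proof of Theorem 3

Take $H$ and $K$ to be the curvatures at $p^*$, as in Remark 4, and let $N=0$. Let $D$ be the diagonal part of $Q$. By the implicit function theorem, the Jacobian of $b$ at $p^*$ is

$$M=I-D^{-1}(Q+HC).\tag{14}$$

By the Cauchy–Schwarz inequality, $Q\preceq\Delta D$. So the eigenvalues $\kappa_1,\dots,\kappa_m$ of $D^{-1}Q$ lie in $(0,\Delta]$.

Put $Y(s)=(sD+Q)^{-1}HC$. For $s\ge0$, Lemma 1 with $N=sD$ gives $\|Y(s)\|_\infty\le\rho_\infty$. The rational matrix function

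$$Y(-w^2)\prod_{j=1}^m\frac{\sqrt{\kappa_j}-w}{\sqrt{\kappa_j}+w}$$

has no pole in $\operatorname{Re}w\ge0$ and vanishes at infinity. Its $\infty$-norm is at most $\rho_\infty$ on the imaginary axis. By the maximum principle, the same bound holds on the whole half-plane.

Suppose $(1-\mu)I+\mu M$ has an eigenvalue $1+\mu s$ of modulus at least one. Since $\kappa_j\le1/\mu$,

$$|s+\kappa_j|\ge|s+1/\mu|-(1/\mu-\kappa_j)\ge\kappa_j,\qquad\text{and hence}\qquad |s|\le2|s+\kappa_j| .$$

In particular $Y(s)$ is defined, and it has the eigenvalue $-1$. Choose $w$ with $w^2=-s$ and $\operatorname{Re}w\ge0$. Then

$$1\le\|Y(s)\|_\infty\le\rho_\infty\prod_j\frac{|\sqrt{\kappa_j}+w|^2}{|\kappa_j+s|}\le\rho_\infty(1+\sqrt2)^{2m}\le6^m\rho_\infty<1 ,$$

a contradiction. So the linearization of r-PUA has spectral radius below one. ∎

### 8) Proof of Theorem 4

*Step 1: all curvatures can be realized.* Given diagonal $H,K\succ0$, put $s_\ell=(2/K_{\ell\ell})^{1/3}$. For $p^*>0$, let $z=p^*+x(p^*)$ and set

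$$P=Ap^*+s,\qquad\beta_i=H_{ii}z_i^2,\qquad\alpha_i=H_{ii}z_i-\sum_{\ell\in\mathcal R_i}s_\ell^{-2}.$$

For large $p^*$, all $\alpha_i$ are positive. Then $p^*$ is an inner NE with curvatures $H$ and $K$, and the Jacobian of $b$ is (14). This NE is unique if $\varepsilon<1/(3m)$, by Corollary 1 and Proposition 1.

*Step 2: a limiting Jacobian.* Take $H_{11}=H_{22}=1$ and $K_{jj}=\theta^j$ for $3\le j\le m$. Set all other diagonal entries of $H$ and $K$ to $\theta^{m+1}$. As $\theta\to0$, link $j$ dominates the curvature of channel $j\ge3$. So $M$ tends to the matrix $M_0$ given by

$$(M_0v)_1=-\varepsilon v_m,\qquad(M_0v)_2=0,\qquad(M_0v)_j=-v_{j-1}-v_{j-2}\quad(j\ge3).$$

*Step 3: eigenvalues.* Put $\psi(\zeta)=-\zeta-\zeta^2$ and $\tilde\zeta=-1-\zeta$, so that $\psi(\tilde\zeta)=\psi(\zeta)$. For $\zeta\ne0,-1$, the vector $v_j=\zeta^{2-j}-\tilde\zeta^{\,2-j}$ has $v_1=1+2\zeta$ and $v_2=0$. It satisfies rows $2,\dots,m$ of $M_0v=\psi(\zeta)v$. The first row holds if

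$$\zeta(1+\zeta)(1+2\zeta)=\varepsilon\big(\zeta^{2-m}-\tilde\zeta^{\,2-m}\big).\tag{15}$$

Fix $\zeta_0$ with

$$0<q:=|\zeta_0|<\min\{1,\ |1+\zeta_0|\},\tag{16}$$

and let $\varepsilon=q^m$. Write $(q/\zeta_0)^m=e^{\mathrm i\vartheta_m}$ with $|\vartheta_m|\le\pi$, and substitute $\zeta=\zeta_0\exp((w+\mathrm i\vartheta_m)/m)$. Then $\varepsilon\zeta^{-m}=e^{-w}$, and $\varepsilon\tilde\zeta^{\,2-m}\to0$ locally uniformly in $w$. Thus (15) converges locally uniformly to

$$\zeta_0(1+\zeta_0)(1+2\zeta_0)=\zeta_0^2e^{-w}.$$

The left side is nonzero by (16), so this equation has a simple root. By Hurwitz's theorem, for large $m$ equation (15) has a root, and these roots tend to $\zeta_0$.

Hence, for any open set $\mathcal O$ containing $\psi(\zeta_0)$ and all large $m$, the matrix $M_0$ has an eigenvalue in $\mathcal O$. For each such $m$, so does $M$ when $\theta$ is small.

*Step 4: r-PUA.* Take $|\zeta_0|=0.94$ and $\operatorname{Re}\zeta_0=-1/4$. Then (16) holds, and

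$$\operatorname{Re}\psi(\zeta_0)=0.94^2+\tfrac18>1 .$$

By Step 3, $M$ can be given an eigenvalue with real part above one. Then $(1-\mu)I+\mu M$ has one too, for every $\mu>0$.

Next we show that $b$ is $2$-Lipschitz on $\Omega$ in the $\infty$-norm. Let $\xi=p-p'$ and $t=b_i(p)-b_i(p')$. The difference of the marginal costs at the two best responses is

$$h\big(t+(C\xi)_i\big)+\sum_{\ell\in\mathcal R_i}k_\ell\Big(t+\sum_{j\ne i}A_{\ell j}\xi_j\Big)$$

for some $h>0$ and $k_\ell\ge0$. By optimality, its product with $t$ is at most zero. If $|t|>2\|\xi\|_\infty$, every bracket would have the sign of $t$, which is impossible.

Now let $\mu<1/3$. The map $\Psi=(1-\mu)\,\mathrm{id}+\mu b$ sends $\Omega$ into itself and satisfies $\|\Psi(p)-\Psi(p')\|_\infty\ge(1-3\mu)\|p-p'\|_\infty$. So preimages of null sets are null, and $\Psi$ is a local diffeomorphism at $p^*$.

We follow the argument of [21]. By the center-stable manifold theorem [20, Theorem III.7], if a local $C^1$ diffeomorphism has an eigenvalue of modulus above one at a fixed point, then the points whose forward orbits stay sufficiently close to it lie in a $C^1$ manifold of positive codimension. By Theorem 2(i), the limit of a convergent orbit lies in $\Omega$, so it is a NE and equals $p^*$. Every convergent orbit therefore starts in an iterated preimage of that manifold. These preimages form a null set, which proves (i).

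*Step 5: general linear rules.* Put $a(z)=\sum_ta_tz^{t_0-t}$ and $\hat a(z)=\sum_ta'_tz^{t_0-t}$, and define

$$\Lambda(z)=\frac{z^{t_0+1}-a(z)}{\hat a(z)} .$$

If $Mv=\Lambda(z)v$, then $z^kv$ solves the linearization of (7). The rule is therefore unstable whenever $M$ has an eigenvalue in

$$\mathcal O=\{\Lambda(z):|z|>1,\ \hat a(z)\ne0\}.$$

The function $\Lambda$ is nonconstant, because its numerator has the larger degree. So $\mathcal O$ is open. Also $\Lambda$ is analytic at $1$, with $\Lambda(1)=1$.

Near $1$, write $\Lambda(z)-1\sim c(z-1)^j$, with $c\ne0$ and $j\ge1$. For $|\varphi|<\pi/2$ and small $t>0$, the curve $t\mapsto\Lambda(1+te^{\mathrm i\varphi})$ lies in $\mathcal O$. The directions in which these curves leave $1$ fill an open arc of length at least $\pi$.

The map $\psi$ is conformal at $e^{2\pi\mathrm i/3}$ and sends this point to $1$. It sends the inward normal of the unit circle there to the direction $e^{7\pi\mathrm i/6}$. So the image of the open unit disc contains an initial piece of every curve that leaves $1$ at an angle in $(2\pi/3,5\pi/3)$. By conjugation, the same holds for angles in $(\pi/3,4\pi/3)$. The remaining angles form an arc of length $2\pi/3<\pi$.

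Consequently the open set $\{\zeta:|\zeta|<1,\ \psi(\zeta)\in\mathcal O\}$ is nonempty. Choose $\zeta\ne0$ in it with $\operatorname{Re}\zeta\ne-1/2$. Let $\zeta_0$ be whichever of $\zeta$ and $-1-\zeta$ has the smaller modulus. Then (16) holds and $\psi(\zeta_0)\in\mathcal O$. Step 3 proves (ii). ∎
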